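# Multistage Separated Continuous Conic Programming with Martingale Costs and Nested Constraints: Lower Bounds and Matching Discretizations

Claude

*Autonomous unpublished manuscript*

We determine how many pieces a piecewise constant policy needs in a *stochastic separated continuous conic program* (SSCCP) with $N$ stages and finitely many scenarios. We assume that the costs are martingales, that the cones and control sets do not shrink over time, and that four auxiliary conic programs, which define a constant $\Gamma$, have finite values. Over all such problems, in all dimensions, the worst-case error of the best policy with $m\ge2$ pieces has exact order $\Gamma\min\{N,m\}/m^2$. Its limit as $N\to\infty$ lies between $2\Gamma/m$ and $2\Gamma/(m-1)$. The lower bounds allow breakpoints that depend on the scenario. We also bound the error from below on each individual problem in which only the control costs vary, under compactness and Lipschitz conditions. Up to explicit boundary terms, a randomly shifted grid of mesh $h$ loses on average at least as much as an information delay of $h/2$, and at most as much as a delay of $h$.

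## 1. Introduction

Continuous-time planning problems are usually solved by holding the control constant between finitely many breakpoints. When the data are uncertain, the breakpoints have two tasks: following the dynamics and reacting to news. This paper measures the combined cost of these tasks for the problem

$$
\begin{aligned}
(\mathrm{SSCCP})\quad \max\quad & \mathbf E\int_0^T\big[(\gamma(t)+(T-t)c(t))'u(t)+d(t)'x(t)\big]\,dt\\
\text{s.t.}\quad & \alpha+\int_0^t\big(a(s)-Gu(s)\big)\,ds-Fx(t)\in\mathcal K_1(t),\\
& b(t)-Hu(t)\in\mathcal K_2(t),\\
& u(t)\in\mathcal K_3(t),\quad x(t)\in\mathcal K_4(t),\quad t\in[0,T].
\end{aligned}\tag{1}
$$

The switching times $0=T_0<\dots<T_N=T$ divide the horizon into $N$ stages. The vectors $\gamma,c,d,a,b$ and the closed convex cones $\mathcal K_i$ are constant on each stage and are observed when that stage begins. The vector $\alpha$ and the matrices $G,F,H$ are fixed.

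Wang [1] introduced this model for $N=2$. The hypotheses there include nested cones and the requirement that the second-stage values of $\gamma$ and $c$ average to their first-stage values. Theorem 11 of [1] bounds the error of a discretization with $m$ pieces by an explicit constant divided by $m$. Section 7 of [1] states that the results extend to more stages. That discretization, however, places a breakpoint at every switching time, so it says nothing about policies with fewer than $N$ pieces. No lower bound is given.

We ask how far the rate $1/m$ can be improved by any choice of breakpoints. Our assumptions, (A1)–(A3) below, are nested constraint sets, martingale costs, and finiteness of four conic programs defining a constant $\Gamma$. Under them we prove the following.

(i) The worst-case error with $m\ge 2$ pieces, over problems of all dimensions, is of order $\Gamma\min\{N,m\}/m^2$ (Theorem 9). For two stages the rate thus improves to $1/m^2$ and no further. The improvement deteriorates linearly in $N$ and disappears at $N=m$.

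(ii) A deterministic partition achieves error $2\Gamma/(m-1)$, up to an arbitrarily small excess, for any number of stages. No bound below $2\Gamma/m$ holds for all $N$, even with scenario-dependent breakpoints and arbitrary plans between them (Lemma 7 and Theorem 9).

(iii) If only $\gamma$ and $c$ vary, and compactness and Lipschitz conditions hold, then on *every* instance the mean error of a randomly shifted grid lies between two costs of information delay, up to boundary terms. Neither delay can be improved (Theorem 11).

Section 2 reviews earlier work and gives an example. Section 3 states the assumptions and defines the discretizations. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats individual instances. Section 7 gives the resulting algorithm, and Section 8 concludes.

## 2. Literature Review

Pullan [2] used a pair of discretizations to bound the value of a separated continuous linear program from both sides. Fleischer and Sethuraman [3] obtained approximation schemes for network problems from geometrically scaled grids. Weiss [4] gave an exact simplex method. Wang, Zhang, and Yao [5] introduced the conic model and proved an $O(1/m)$ error bound, and Wang [1] carried that bound over to two stages. These last two papers are the closest to ours.

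Stage aggregation in stochastic programming was studied by Birge [6], Wright [7], and Kuhn [8], whose bounds are obtained by solving aggregated problems. Wang, Estes, and Richard [9] limit the number of plan revisions in each scenario and study the resulting integer programs. Lemma 7 uses a continuous-time form of their policy class.

For controlled diffusions, piecewise constant policies were shown to converge with order $1/6$ by Krylov [10] and with order $1/4$ by Jakobsen, Picarelli, and Reisinger [11]. Reisinger, Stockinger, and Zhang [12] obtained order $1/2$ for linear-convex problems. Those models have no state constraints. We know of no earlier result giving the joint dependence on $N$ and $m$ for (1), or the lower bound in Theorem 11.

Several of our tools are borrowed. The constant $\Gamma$ and the interpolation within a stage come from [1, 5]. The concavity used in Lemma 5 is akin to the monotonicity of the rates objective along optimal solutions in [4]. Random shifts of quadrature rules [13] and graded meshes [14] are classical.

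### 2.1. A Motivating Example

A machine of unit capacity must process $N$ batches, each of size $1/N$, during $[0,1]$. Each batch can be processed in any mixture of $L$ modes. The customer pays only for the part of batch $k$ processed in mode $\xi_k$, which is announced at time $T_{k-1}=(k-1)/N$. Here $\xi_1=1$, and $\xi_2,\dots,\xi_N$ are independent and uniform on $\{1,\dots,L\}$. Let $\gamma_{kl}(t)$ be the probability that $\xi_k=l$, given the announcements up to time $t$. The problem is

$$
\begin{aligned}
\max\quad&\mathbf E\int_0^1\sum_{k,l}\gamma_{kl}(t)u_{kl}(t)\,dt\\
\text{s.t.}\quad&\int_0^t\sum_l u_{kl}(s)\,ds\le \frac1N,\quad k=1,\dots,N,\\
&\sum_{k,l}u_{kl}(t)\le1,\qquad u(t)\ge0.
\end{aligned}\tag{2}
$$

Processing each batch as it is announced earns the optimal value $1$. A planner who rarely revises the plan can keep the machine usefully busy only by holding a backlog of announced batches. The time lost in building that backlog is never recovered. Section 5 shows that, for many stages, this example is essentially the worst one.

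## 3. The Assumptions and Discretizations

### 3.1. The Assumptions

*Notation and Conventions*

(i) There are finitely many scenarios, each of positive probability. Stage $k$ is $[T_{k-1},T_k)$, and the last stage also contains $T$. The information $\mathcal F_t$ is constant on each stage and trivial on the first.

(ii) A *policy* is a bounded, measurable, adapted pair $(u,x)$ satisfying the constraints of (1) in every scenario. Its objective value is $J$, and $v=\sup J$.

(iii) We write $U(t)=\int_0^tu(s)\,ds$ and $\mathcal U(t)=\{u\in\mathcal K_3(t):b(t)-Hu\in\mathcal K_2(t)\}$. In examples without $x$, we take $F=0$ and $d=0$.

Unless stated otherwise, we assume the following.

**(A1)** In every scenario, $\mathcal K_1(t)$, $\mathcal K_4(t)$, and $\mathcal U(t)$ are nondecreasing in $t$.

**(A2)** The processes $\gamma$, $c$, and $d$ are martingales.

**(A3)** The following four problems are feasible and have finite values:

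$$
\begin{aligned}
v_1&=\sup\big\{\mathbf E[c(T)'U(T)+d(T)'x(T)]:(u,x)\text{ is a policy}\big\},\\
v_2&=\sup\big\{(\gamma(0)+Tc(0))'\bar u+Td(0)'\bar w:\ \bar u\in\mathcal U(0),\ \bar w\in\mathcal K_4(0),\\
&\hspace{4em} a(t)-G\bar u-F\bar w\in\mathcal K_1(t)\text{ for all }t\text{ and all scenarios}\big\},\\
v_3&=\mathbf E\sup\{\gamma(T)'u:u\in\mathcal U(T)\},\\
v_4&=\sup\{d(0)'x_0:\alpha-Fx_0\in\mathcal K_1(0),\ x_0\in\mathcal K_4(0)\}.
\end{aligned}
$$

All four are ordinary conic programs, since one piece per stage suffices for $v_1$ (compare [1, Lemma 2 and (66)]). A feasible pair $(\bar u,\bar w)$ for $v_2$ is called *safe*. In a fluid network with nonnegative inflows, for example, idling is safe. We define

$$
\Gamma=\frac T2\,(v_1-v_2+v_3-v_4).\tag{3}
$$

This constant is normalized to match [1]. Suppose that $N=2$, $T_1=T/2$, only $\gamma$ and $c$ vary, $\mathcal U$ is bounded, and the strong feasibility conditions of [1] hold. By conic duality, the programs $\mathrm{CP}_1$ and $\mathrm{CP}_2$ of [1] then have values $Tv_1/2$ and $Tv_2/2$. The bound of [1, Theorem 11] becomes $\Gamma/m$, where $m$ is the total number of pieces. We do not use this comparison in the proofs.

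We need no strong feasibility. On the other hand, the martingale condition on $d$ and the exclusion of shrinking capacities are not among the stated hypotheses of [1].

### 3.2. The Discretizations

A policy *has $m$ pieces* if, in each scenario, $u$ is right-continuous and piecewise constant, and $x$ is continuous and piecewise linear, on a common partition with at most $m$ segments. The partition may depend on the scenario. We put

$$
e_m=v-\sup\{J:\text{the policy has }m\text{ pieces}\}.
$$

For a deterministic partition $\pi$, let $\mathrm{SCP}(\pi)$ be the restriction of (1) to policies whose pieces are the segments of $\pi$. Let $e(\pi)=v-v(\mathrm{SCP}(\pi))$. The slopes on each segment are then known at its left endpoint. Between consecutive partition points and switching times, all constraints are affine in $t$, so $\mathrm{SCP}(\pi)$ is a conic program. If $\pi$ contains the switching times, it is the multistage form of $\mathrm{SCP}_1(\pi)$ in [1].

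**Lemma 1.** *Let $(u,x)$ be a policy with $x$ continuous, and let $[r,r']$ lie in the closure of one stage. Replacing $(U,x)$ on $[r,r']$ by its linear interpolant gives a policy.*

*Proof.* By continuity, the values at both endpoints are known during that stage and satisfy its state constraints. These constraints define a convex set of triples $(t,U,x)$. The new control is an average of controls from the same stage. □

## 4. Error Bounds

Fix any $R>2\Gamma/T$. Choose a safe pair $(\bar u,\bar w)$ and a feasible point $x_0$ for $v_4$ such that the numbers

$$
R_1=v_1-T\big(c(0)'\bar u+d(0)'\bar w\big)-d(0)'x_0,\qquad R_2=v_3-\gamma(0)'\bar u
$$

satisfy $R_1+R_2<R$. Changing $x(0)$ does not change $J$, so in this section all policies have $x(0)=x_0$.

Our constructions average several delayed copies of one policy. A *clock* is a jointly measurable family of nondecreasing functions $\sigma:[0,T]\to[0,T]$, indexed by an auxiliary probability space, such that $\sigma(t)\le t$ and $t\mapsto\langle\sigma(t)\rangle$ is 1-Lipschitz. Here $\langle\cdot\rangle$ denotes the average over the auxiliary space. Individual members of the family may jump.

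**Lemma 2.** *For every policy and every clock, the formulas*

$$
\tilde U(t)=\big\langle U(\sigma(t))+(t-\sigma(t))\bar u\big\rangle,\qquad
\tilde x(t)=\big\langle x(\sigma(t))+(t-\sigma(t))\bar w\big\rangle\tag{4}
$$

*define a policy.*

*Proof.* Let $r\le t$. At time $t$, the pair $(U(r)+(t-r)\bar u,\ x(r)+(t-r)\bar w)$ has slack

$$
\Big[\alpha+\int_0^ra(s)\,ds-GU(r)-Fx(r)\Big]+\int_r^t\big(a(s)-G\bar u-F\bar w\big)\,ds
$$

in the first constraint. By (A1), this slack lies in $\mathcal K_1(t)$, and $x(r)+(t-r)\bar w\in\mathcal K_4(t)$. Averaging proves both state constraints.

For $t<t'$, put $\lambda=\langle\sigma(t')-\sigma(t)\rangle\in[0,t'-t]$. Then

$$
\tilde U(t')-\tilde U(t)=\Big\langle\int_{\sigma(t)}^{\sigma(t')}u(s)\,ds\Big\rangle+(t'-t-\lambda)\bar u\ \in\ (t'-t)\,\mathcal U(t').
$$

Thus $\tilde U$ is Lipschitz, and its left derivative $\tilde u(t')$ belongs to $\mathcal U(t')$ whenever it exists. At the null set of times where it fails to exist in some scenario, we use $\bar u$. Adaptedness follows from $\sigma(t)\le t$. □

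To each policy we associate the deterministic functions

$$
\begin{aligned}
\varphi(t)&=\mathbf E\big[c(T)'(U(t)-t\bar u)+d(T)'(x(t)-x_0-t\bar w)\big],\\
\psi(t)&=\mathbf E\big[\gamma(T)'(U(t)-t\bar u)\big].
\end{aligned}
$$

Both vanish at $0$. Let $J_0$ be the value of the policy $(\bar u,\ x_0+t\bar w)$.

**Lemma 3.** *The policy (4) has value*

$$
\tilde J=J_0+\langle\psi(\sigma(T))\rangle+\int_0^T\langle\varphi(\sigma(t))\rangle\,dt.\tag{5}
$$

*Moreover, $R_1,R_2\ge0$, $\varphi\le R_1$, and $d\psi/dt\le R_2$ almost everywhere. In particular, $v$ is finite, and the pure delay $\sigma(t)=(t-s)^+$ gives*

$$
\tilde J\ge J-(R_1+R_2)s\qquad(s\ge0).\tag{6}
$$

*Proof.* By (A2) and adaptedness, we may replace $\gamma,c,d$ in the objective by their values at $T$. Since $\int_0^T(T-t)u(t)\,dt=\int_0^TU(t)\,dt$, every policy satisfies

$$
J=J_0+\psi(T)+\int_0^T\varphi(t)\,dt.\tag{7}
$$

Applying this identity to (4) gives (5).

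Now stop the clock at time $r$, that is, take $\sigma(t)=\min\{t,r\}$. The resulting policy is feasible for $v_1$, which gives $\varphi(r)\le R_1$. The bound on $d\psi/dt$ follows from $u(t)\in\mathcal U(T)$. We have $R_1\ge\varphi(0)=0$, and $R_2\ge0$ because $\bar u\in\mathcal U(T)$. Finally, a pure delay loses $\psi(T)-\psi(r)+\int_r^T\varphi$ with $r=(T-s)^+$, which proves (6). □

For $h=T/n$ and $0<\theta<h$, let

$$
\pi_\theta=\{0,\ \theta,\ \theta+h,\ \dots,\ \theta+(n-1)h,\ T\}.
$$

This shifted grid has $n+1$ segments and ignores the switching times.

**Proposition 4.** *Let $m\ge2$. For any number of stages,*

*(a) the uniform partition $\pi$ into $m$ segments has $e(\pi)\le3\Gamma/m$;*

*(b) with $n=m-1$, one has $e_m\le\inf_\theta e(\pi_\theta)\le2\Gamma/(m-1)$.*

*Proof.* Let $z,z'$ be independent and uniform on $(0,1)$, and start from an arbitrary policy.

(a) Put $h=T/m$ and $\sigma(t)=(h\lfloor t/h-z\rfloor-hz')^+$. For any bounded measurable $g$, the function $\langle g(\sigma(t))\rangle$ is continuous and is linear between multiples of $h$. It equals $g(0)$ at $t=0$ and $t=h$. At $t=ih$ with $i\ge2$, it equals the mean of $g$ over $[(i-2)h,(i-1)h]$.

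Hence $\sigma$ is a clock, and (4) is feasible for $\mathrm{SCP}(\pi)$. We also have $\langle\sigma(T)\rangle=T-3h/2$ and

$$
\int_0^T\langle\varphi(\sigma(t))\rangle\,dt=\int_0^{T-2h}\varphi+\frac12\int_{T-2h}^{T-h}\varphi\ \ge\ \int_0^T\varphi-\frac32R_1h.
$$

By Lemma 3,

$$
\tilde J\ge J-\tfrac32(R_1+R_2)h.\tag{8}
$$

Let $J\uparrow v$ and then $R\downarrow2\Gamma/T$.

(b) Put $h=T/n$. For fixed $\theta$, let $\sigma(t)=(\theta+h\lfloor(t-\theta)/h-z\rfloor)^+$. Its mean interpolates $(t-h)^+$ on the lattice $\theta+h\mathbb Z$. As in (a), it is a clock and gives a feasible solution of $\mathrm{SCP}(\pi_\theta)$.

Now let $\theta$ be uniform on $(0,h)$. For each fixed $t$, the fractional part of $(t-\theta)/h-z$ is uniform and independent of $z$. So $\sigma(t)$ has the law of $(t-h(z+z'))^+$. Formula (5) depends only on these one-dimensional laws. The mean of $\tilde J$ over $\theta$ is therefore an average of the values of pure delays, with mean delay $h$. By (6), some $\theta$ has $\tilde J\ge J-Rh$. We conclude as in (a). □

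To do better when $m>N$, we must control the curvature of $\varphi$ without assuming any regularity. The next lemma derives such control from near-optimality. Let $\operatorname{dist}(t)$ denote the distance from $t$ to $\{T_0,\dots,T_N\}$.

**Lemma 5.** *Suppose a policy has $J\ge v-\varepsilon$, and its function $\varphi$ is continuous, piecewise linear, and concave on the closure of each stage. Let $\mu\ge0$ be the measure $-d^2\varphi/dt^2$ on the interiors of the stages. Then*

$$
\mu\{t:\operatorname{dist}(t)\ge r\}\le\frac{4R}{r}+\frac{8\varepsilon}{r^2}\qquad(r>0).\tag{9}
$$

*Proof.* Put $s=r/2$. We compare two clocks, each with two equally likely members.

The first consists of $t$ and $(t-2s)^+$. By (6), its policy has value $J_1\ge v-\varepsilon-Rs$.

For the second, let $\beta(y)=\min\{s,(2s-\operatorname{dist}(y))^+\}$ and

$$
\sigma_\pm(t)=\big(t-s\pm\beta(t-s)\big)^+.
$$

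Since $\beta$ is 1-Lipschitz and $0\le\beta\le s$, both functions are nondecreasing and at most $t$. Their mean is $t/2$ for $t\le2s$ and $t-s$ afterwards. They therefore form a clock, and its policy has value $J_2\le v$.

Write $y=t-s$. The two clocks agree whenever $\operatorname{dist}(y)\le s$, and in particular at $t=T$. For all other $y$, the interval $[y-s,y+s]$ lies inside one stage, and

$$
\frac{\varphi(y+w)+\varphi(y-w)}2=\varphi(y)-\frac12\int(w-|\tau-y|)^+\,d\mu(\tau)\qquad(0\le w\le s).
$$

It follows from (5) that

$$
J_2-J_1=\frac12\int\!\!\int_{\{y\in[0,T]:\operatorname{dist}(y)>s\}}\Big[(s-|\tau-y|)^+-(\beta(y)-|\tau-y|)^+\Big]\,dy\,d\mu(\tau).
$$

The integrand is nonnegative. If $\operatorname{dist}(\tau)\ge2s$ and $|\tau-y|<s$, then $\operatorname{dist}(y)>s$ and $\beta(y)\le|\tau-y|$. For such $\tau$, the inner integral equals $s^2$. Hence

$$
\frac{s^2}2\,\mu\{\operatorname{dist}\ge2s\}\le J_2-J_1\le Rs+\varepsilon,
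$$

which is (9). □

We now define a graded partition $\pi^{(n)}$ for each integer $n\ge2$. Put

$$
h=\frac{T}{Nn^3},\qquad\eta_j=h\min\{j,n\}^2\quad(j\ge1).
$$

Cut every stage at its midpoint. In each half, start at the switching time and lay down segments of lengths $\eta_1,\eta_2,\dots$, truncating the last one. If the first segment has a multiple of $h$ in its interior, split it there. The partition depends only on $n$ and the switching times.

**Proposition 6.** *The partition $\pi^{(n)}$ has at most $N(3n+2)$ segments, and*

$$
e(\pi^{(n)})\le\frac{48\,\Gamma}{Nn^2}.
$$

*Proof.* There are at most $T/(hn^2)=Nn$ segments of full length $\eta_n$. Each of the $2N$ halves contains at most $n+1$ other segments. This proves the count.

By (8), there is a policy on the uniform partition of mesh $h$ with $J\ge v-3Rh/2$. On each stage, apply Lemma 1 between consecutive vertices of the least concave majorant of $\varphi$. This replaces $\varphi$ by that majorant and leaves $\psi(T)$ unchanged. By (7), $J$ does not decrease. The atoms of the resulting measure $\mu$ are multiples of $h$, and Lemma 5 gives

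$$
\mu\{\operatorname{dist}\ge r\}\le16R/r\qquad(r\ge h).\tag{10}
$$

Next apply Lemma 1 on every segment of $\pi^{(n)}$. On a segment $[p,q]$, the loss is the area between $\varphi$ and its chord:

$$
\int_{(p,q)}\frac{(\tau-p)(q-\tau)}2\,d\mu(\tau)\le\frac{(q-p)^2}8\,\mu((p,q)).
$$

The first segments, once split, have no atoms in their interiors and lose nothing. For $j\ge2$, let $\mu_j$ be the total mass inside all the $j$th segments, and put $M_j=\sum_{i\ge j}\mu_i$ and $r_j=\eta_1+\dots+\eta_{j-1}$. By (10), $M_j\le16R/r_j$. For $2\le j\le n$,

$$
r_j=\frac{h(j-1)j(2j-1)}6,\qquad\frac{\eta_j^2-\eta_{j-1}^2}{r_j}=h\Big(12+\frac6{j(j-1)}\Big).
$$

Summation by parts bounds the interpolation loss by

$$
\frac18\sum_{j\ge2}\eta_j^2\mu_j=\frac18\Big[\eta_1^2M_2+\sum_{j=2}^n(\eta_j^2-\eta_{j-1}^2)M_j\Big]\le2Rh(12n-5).
$$

Adding $3Rh/2$ gives $e(\pi^{(n)})\le24Rhn=24RT/(Nn^2)$. Let $R\downarrow2\Gamma/T$. □

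## 5. Lower Bounds

Our first lower bound covers more than piecewise constant policies. We say that a policy for (2) *uses $m$ plans* if there are stopping times $0=\tau_0\le\dots\le\tau_m=1$ such that $u=q^i$ on $[\tau_{i-1},\tau_i)$. Here each plan $q^i:[0,1]\to\mathcal U$ is an arbitrary measurable function chosen from the information at time $\tau_{i-1}$. A policy with $m$ pieces uses $m$ plans, because the jump times of $u$ are stopping times.

**Lemma 7.** *Problem (2) satisfies (A1)–(A3), with $\Gamma=1/2$. Every policy using $m$ plans has*

$$
v-J\ \ge\ \mathbf E\max_i(\tau_i-\tau_{i-1})-\frac1N-\frac mL\ \ge\ \frac1m-\frac1N-\frac mL.\tag{11}
$$

*Proof.* The constraints are fixed and $\gamma$ is a martingale. The only safe control is $0$. Thus $v_1=v_2=v_4=0$ and $v_3=1$.

We have $v=1$ and $J=\mathbf E\int_0^1\sum_ku_{k,\xi_k}(t)\,dt$. Call work on batch $k$ during $[\tau_{i-1},\tau_i)$ *informed* if $T_{k-1}\le\tau_{i-1}$.

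The random function $\mathbf 1\{\tau_{i-1}<T_{k-1}\}\,q^i$ depends only on $\xi_1,\dots,\xi_{k-1}$. So the uninformed work under plan $i$ earns at most

$$
\mathbf E\int_0^1\sum_k\mathbf 1\{\tau_{i-1}<T_{k-1}\}\,q^i_{k,\xi_k}(t)\,dt\le\frac1L\,\mathbf E\int_0^1\sum_{k,l}q^i_{kl}(t)\,dt\le\frac1L.
$$

Now fix a scenario and an index $i$. All informed work before $\tau_i$ concerns batches announced by time $\tau_{i-1}$. Their total size is at most $\tau_{i-1}+1/N$. At most $1-\tau_i$ units of work are done afterwards. The total informed work is therefore at most $1+1/N-(\tau_i-\tau_{i-1})$. Choose the longest interval in each scenario and take expectations. □

**Lemma 8.** *For $1\le N\le m$, there is a linear $N$-stage instance satisfying (A1)–(A3), in which only $c$ varies, such that $\Gamma>0$ and*

$$
e_m\ge\frac{\Gamma N}{64\,m^2}.
$$

*Proof.* Take $T=1$, $T_k=k/N$, $L=\lceil3m/N\rceil$, and $M=NL$, so that $3m\le M\le4m$. For $1\le k\le N$ and $1\le l\le L$, introduce a control with

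$$
0\le u_{kl}(t)\le1,\qquad U_{kl}(t)\le\frac{l-1/2}M.
$$

Let $\xi_1=1$, and let $\xi_2,\dots,\xi_N$ be independent fair signs, with $\xi_k$ observed at $T_{k-1}$. Set $\gamma=0$ and $c_{kl}(t)=\mathbf E[\xi_k\mid\mathcal F_t]/L$.

The times $s_{kl}=T_{k-1}+(l-1/2)/M$ are the midpoints of the $M$ equal cells of $[0,1]$. Let $u^*_{kl}$ equal $1$ on $[T_{k-1},s_{kl})$ if $\xi_k=1$, and $0$ otherwise. Put $p=(N+1)/(2N)$, the expected fraction of positive signs. The policy $u^*$ attains $v_1=p/2$. The only safe control is $0$, and $v_2=v_3=v_4=0$. Hence $\Gamma=p/4$.

For any policy $u$,

$$
J(u^*)-J(u)=\frac1L\,\mathbf E\sum_{k,l}\xi_k\int_{T_{k-1}}^1(1-t)(u^*_{kl}-u_{kl})\,dt.
$$

Terms with $\xi_k=-1$ are nonnegative. If $\xi_k=1$, the state constraint gives $\int_{T_{k-1}}^1(u^*_{kl}-u_{kl})\,dt\ge0$. Writing $1-t=(1-s_{kl})+(s_{kl}-t)$, we see that the integral in the sum is at least

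$$
\int_{T_{k-1}}^1|t-s_{kl}|\,|u^*_{kl}-u_{kl}|\,dt.
$$

This is at least $1/(8M^2)$ if $u$ is constant inside the cell centered at $s_{kl}$.

The expected number of cells with $\xi_k=1$ is $pM$. In each scenario, a policy with $m$ pieces has a breakpoint inside fewer than $m$ cells. Since $p\ge1/2$,

$$
e_m\ge\frac{pM-m}{8LM^2}\ge\frac{pN}8\cdot\frac{M-2m}{M^3}\ge\frac{pN}{256\,m^2}=\frac{\Gamma N}{64\,m^2}.
$$

The third inequality holds because $(M-2m)/M^3$ decreases on $[3m,4m]$. □

Let $\rho(N,m)$ be the supremum of $e_m/\Gamma$ over all $N$-stage instances, of any dimension, that satisfy (A1)–(A3) and have $\Gamma>0$. Instances with $\Gamma=0$ have $e_m=0$ for $m\ge2$, by Proposition 4.

**Theorem 9.** *For all $N\ge1$ and $m\ge2$,*

$$
\frac1{64}\,\frac{\min\{N,m\}}{m^2}\ \le\ \rho(N,m)\ \le\ 768\,\frac{\min\{N,m\}}{m^2},\tag{12}
$$

*and*

$$
\frac2m-\frac2N\ \le\ \rho(N,m)\ \le\ \frac2{m-1}.\tag{13}
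$$

*The upper bounds remain valid if only deterministic partitions are allowed. The lower bounds remain valid for linear problems with fixed constraints and bounded controls.*

*Proof.* For $N\le m$, the lower bound in (12) is Lemma 8. For $N>m$, take the instance with $m$ stages and add switching times at which nothing changes.

If $m<20N$, Proposition 4(a) gives $\rho(N,m)\le3/m\le60\min\{N,m\}/m^2$. If $m\ge20N$, put $n=\lfloor(m/N-2)/3\rfloor$. Then $N(3n+2)\le m$ and $n\ge m/(4N)$, so Proposition 6 gives the upper bound in (12).

The lower bound in (13) follows from Lemma 7 as $L\to\infty$. The upper bound is Proposition 4(b). □

By (13), once $N$ is unrestricted, the freedom to choose breakpoints adaptively is worth at most one piece in the worst case. For $N>2m$, the bound $\Gamma/m$ fails on some instance for every choice of breakpoints. By weak duality, our lower bounds also apply to the gap between an $m$-piece primal solution and any dual solution.

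The instances above grow in dimension. The next result shows that one control already forces the order $1/m$. It also shows that neither the monotonicity of $\mathcal U$ nor the martingale condition on $\gamma$ can simply be dropped.

**Proposition 10.** *Let $T=1$, with $N=4m$ equal stages, and consider the scalar problem of maximizing $\mathbf E\int_0^1\gamma u\,dt$ subject to $0\le u\le b$. There are instances with $|\gamma|\le1$ and $0\le b\le2$ in which, respectively,*

*(a) (A1)–(A3) hold and $e_m\ge1/(128m)\ge\Gamma/(64m)$;*

*(b) $\gamma=1$, $b$ is a martingale, and $e_m\ge1/(27\sqrt m)$;*

*(c) $b=1$, $\gamma$ is deterministic, and $e_m\ge1/4$.*

*Proof.* The loss of a policy is the expected integral of the nonnegative function $\gamma^+b-\gamma u$. Group the stages into $2m$ consecutive pairs. In every scenario, $u$ is constant inside at least $m$ of these pairs.

(a) Let $b=1$ and $\gamma(0)=\epsilon=1/(16m)$. At each switching time, a value $\pm\epsilon$ moves to $\mp\epsilon$ with probability $(1-\epsilon)/(1+\epsilon)$. Otherwise it moves to $\pm1$ and stays there. This defines a martingale, and $\Gamma\le1/2$. With probability at least $1-2\epsilon N=1/2$, it alternates throughout. On that event, each pair with constant control loses $\epsilon/N$. Thus $e_m\ge\epsilon/8$.

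(b) Let $b$ start at $1$ and take fair steps $\pm\epsilon$, where $\epsilon=1/\lceil4\sqrt m\rceil$, until it reaches $0$ or $2$. By Kolmogorov's inequality, it is absorbed with probability at most $N\epsilon^2\le1/4$. Otherwise each pair with constant control loses at least $\epsilon/N$. Thus $e_m\ge3\epsilon/16\ge3/(80\sqrt m)$.

(c) Let $\gamma$ alternate between $1$ and $-1$. Each pair with constant control loses $1/N$. □

In case (b), formula (3) gives $\Gamma=0$. Our upper bounds therefore cannot be extended to capacities that may fall, as they do in the machine breakdowns that motivate [1].

## 6. A Lower Bound for Individual Instances

Theorem 9 concerns the worst case. We now identify the source of first-order error on a given problem. In addition to (A1)–(A3), we assume the following.

**(B)** The data $a,b,d$ and the cones are constant. The sets $\mathcal U$ and

$$
\mathcal Y=\{(t,U,x):t\in[0,T],\ U\in t\,\mathcal U,\ x\in\mathcal K_4,\ \alpha+ta-GU-Fx\in\mathcal K_1\}
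$$

are compact. The function $f(t,U)=\max\{d'x:(t,U,x)\in\mathcal Y\}$ is Lipschitz on its domain $\mathcal Z$.

The Lipschitz condition is automatic if $d=0$ or if the cones are polyhedral. The set $\mathcal Z$ is convex, and $g(t,U)=c(T)'U+f(t,U)$ is concave on it. After optimizing over $x$, the objective becomes

$$
\mathbf E\Big[\gamma(T)'U(T)+\int_0^Tg(t,U(t))\,dt\Big].\tag{14}
$$

In $\mathrm{SCP}(\pi)$, the integral is replaced by its trapezoidal sum on $\pi$.

Let $\Lambda$ be a common Lipschitz constant of $t\mapsto g(t,U(t))$ for all policies and scenarios, and put

$$
\Delta(h)=\mathbf E\max_{u_1,u_2\in\mathcal U}\big(\gamma(T)-\gamma(T-h)\big)'(u_1-u_2).
$$

This quantity vanishes if $\gamma$ is deterministic or if the last stage has length at least $h$.

Let $V(s)$ be the optimal value when $u(t)$ must be $\mathcal F_{(t-s)^+}$-measurable. The *cost of delay* is $D(s)=v-V(s)$. By (6), $D(s)\le2\Gamma s/T$.

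**Theorem 11.** *Assume (A1)–(A3) and (B). Let $h=T/n$ with $n\ge2$, and let $\bar e(h)=h^{-1}\int_0^he(\pi_\theta)\,d\theta$. Then*

$$
D(h/2)-\frac{\Lambda h^2}3-\frac{h\Delta(h)}2\ \le\ \bar e(h)\ \le\ D(h)+\frac{\Lambda h^2}6.\tag{15}
$$

*The delay $h/2$ cannot be replaced by a larger multiple of $h$, and the delay $h$ cannot be replaced by a smaller one.*

*Proof.* The information at the grid points changes at only finitely many values of $\theta$. Between these values, the feasible slopes for $\mathrm{SCP}(\pi_\theta)$ lie in a fixed compact set and have closed graph in $\theta$, and the objective is continuous. By the measurable maximum theorem, we may choose optimal solutions $U^\theta$ measurably in $\theta$. In particular, $\bar e(h)$ is well defined.

(1) We first prove the upper bound. Let $U$ be feasible for $V(h)$. Its value at the right endpoint of a segment of $\pi_\theta$ is known at the left endpoint. Its interpolant is therefore feasible for $\mathrm{SCP}(\pi_\theta)$. Write $g(t)=g(t,U(t))$. The mean over $\theta$ of the trapezoidal sum is

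$$
\int_0^Tg(t)\,dt+\int_0^h\frac{h-t}{2h}\big[g(0)-g(t)+g(T)-g(T-t)\big]\,dt\ \ge\ \int_0^Tg(t)\,dt-\frac{\Lambda h^2}6.
$$

Hence $v-\bar e(h)\ge V(h)-\Lambda h^2/6$.

(2) For the lower bound, we merge all the solutions $U^\theta$ into one policy. Assign to each segment $I$ of $\pi_\theta$ a time $\kappa(I)\in I$ by

$$
\kappa(I)=\begin{cases}|I|^2/(2h),&I\text{ is the first segment},\\ T-|I|^2/(2h),&I\text{ is the last segment},\\ \text{the midpoint of }I,&\text{otherwise}.\end{cases}
$$

As $\theta$ ranges over $(0,h)$, these times cover $[0,T]$ exactly once, apart from finitely many points. In all three cases,

$$
d\kappa=|I|\,d\theta/h.\tag{16}
$$

Define $\tilde u(\kappa(I))$ to be the slope of $U^\theta$ on $I$, and use a safe control at the exceptional points.

Let $\nu_\theta(t)$ be the total length of the segments of $\pi_\theta$ with $\kappa(I)\le t$. This is a point of $\pi_\theta$. By (16),

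$$
(t,\tilde U(t))=\frac1h\int_0^h\big(\nu_\theta(t),\,U^\theta(\nu_\theta(t))\big)\,d\theta.\tag{17}
$$

Thus $(t,\tilde U(t))\in\mathcal Z$. The control is adapted because $\kappa(I)\in I$, so we have a policy. Its terminal term in (14) is the mean of the terminal terms of the $U^\theta$. With $g^\theta(t)=g(t,U^\theta(t))$, concavity and (17) give

$$
\int_0^Tg(t,\tilde U(t))\,dt\ge\frac1h\int_0^h\!\!\int_0^Tg^\theta(\nu_\theta(t))\,dt\,d\theta.
$$

A segment $I=[p,q]$ contributes $(\kappa(I)-p)g^\theta(p)+(q-\kappa(I))g^\theta(q)$ to the inner integral. On interior segments this is exactly the trapezoidal term. On an end segment of length $\ell$, it differs from that term by at most $\Lambda\ell^2(h-\ell)/(2h)$, whose mean over $\theta$ is $\Lambda h^2/24$. Therefore

$$
\tilde J\ge v-\bar e(h)-\Lambda h^2/12.\tag{18}
$$

For $t\le T-h/2$, the control $\tilde u(t)$ is $\mathcal F_{(t-h/2)^+}$-measurable. For $t>T-h/2$, replace it by $\hat u(t)=\mathbf E[\tilde u(t)\mid\mathcal F_{T-h}]$. Since $\tilde U(T-h/2)$ is $\mathcal F_{T-h}$-measurable, the new cumulative control on this interval is $\mathbf E[\tilde U(t)\mid\mathcal F_{T-h}]$. By convexity, the new policy is feasible for $V(h/2)$.

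The two trajectories agree at $T-h/2$, so the integral in (14) falls by at most $\int_0^{h/2}2\Lambda r\,dr=\Lambda h^2/4$. The terminal term falls by

$$
\int_{T-h/2}^T\mathbf E\big[(\gamma(T)-\gamma(T-h))'(\tilde u(t)-\hat u(t))\big]\,dt\le\frac h2\,\Delta(h).
$$

Together with (18), this proves the lower bound.

(3) It remains to prove sharpness. Take $T=1$, $c=0$, and one control $0\le u\le1$. Let $\gamma$ be $0$ before time $1/2$ and a fair sign from then on. Here $\Lambda=\Delta(h)=0$ and $D(s)=s/2$ for $s\le1/2$. The first grid point after the news arrives is $h/2$ late on average, so $\bar e(h)=h/4=D(h/2)$.

For problem (2), we have $\Lambda=0$ and $D(s)\le s$. Each $\pi_\theta$ has a segment of length $h$, so (11) gives $\bar e(h)\ge h-1/N-(n+1)/L$. Let $N,L\to\infty$. □

In particular, suppose that $\Delta(h)=0$ and that a delay of $h/2$ costs at least $\lambda h/2$. Then the shifted grids lose at least $\lambda h/2-\Lambda h^2/3$ on average, however smooth the problem is. If instead a delay of $h$ costs nothing, their mean error is at most $\Lambda h^2/6$.

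## 7. The Approximation Algorithm

Assume (A1)–(A3), and let $\delta\in(0,\Gamma]$ be the required accuracy. We first compute $\Gamma$ from the four conic programs in (A3). We then solve $\mathrm{SCP}(\pi)$ for one partition, chosen as follows.

(i) If $\Gamma/\delta\le N$, use the uniform partition with $\lceil3\Gamma/\delta\rceil$ segments.

(ii) If $\Gamma/\delta>N$, use $\pi^{(n)}$ with $n=\lceil\sqrt{48\Gamma/(N\delta)}\rceil$. It has at most $26\sqrt{N\Gamma/\delta}$ segments.

Propositions 4 and 6 give $e(\pi)\le\delta$ in both cases. Conversely, by (12), any $m\ge2$ that guarantees this accuracy on all $N$-stage instances with constant $\Gamma$ must satisfy

$$
m\ge\min\Big\{\frac{\Gamma}{64\,\delta},\ \frac18\sqrt{\frac{N\Gamma}\delta}\Big\}.
$$

The algorithm thus uses the smallest possible worst-case number of pieces, up to an absolute factor. This count is per scenario. The size of the conic program also depends on the number of scenarios.

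## 8. Conclusion and Future Work

Under (A1)–(A3), the worst-case error of an $m$-piece policy for an $N$-stage SSCCP is of order $\Gamma\min\{N,m\}/m^2$. The first-order rate of [1] can therefore be improved precisely when the pieces far outnumber the stages. With arbitrarily many stages, the best guarantee is $2\Gamma/m$, to within one piece. Under (B), the mean error of shifted grids on each instance is governed, up to boundary terms, by the cost of delayed information.

Our upper bounds concern the primal error, and we have not constructed dual discretizations with the same rates. The exact rate for martingale capacities also remains open. Proposition 10 shows that, uniformly in $N$, it can be no faster than $m^{-1/2}$.

## References

[1] X. Wang, "Stochastic separated continuous conic programming: strong duality and a solution method," *Mathematical Problems in Engineering*, vol. 2014, Article ID 896591, 2014.

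[2] M. C. Pullan, "An algorithm for a class of continuous linear programs," *SIAM Journal on Control and Optimization*, vol. 31, no. 6, pp. 1558–1577, 1993.

[3] L. Fleischer and J. Sethuraman, "Efficient algorithms for separated continuous linear programs: the multicommodity flow problem with holding costs and extensions," *Mathematics of Operations Research*, vol. 30, no. 4, pp. 916–938, 2005.

[4] G. Weiss, "A simplex based algorithm to solve separated continuous linear programs," *Mathematical Programming*, vol. 115, no. 1, pp. 151–198, 2008.

[5] X. Wang, S. Zhang, and D. D. Yao, "Separated continuous conic programming: strong duality and an approximation algorithm," *SIAM Journal on Control and Optimization*, vol. 48, no. 4, pp. 2118–2138, 2009.

[6] J. R. Birge, "Aggregation bounds in stochastic linear programming," *Mathematical Programming*, vol. 31, pp. 25–41, 1985.

[7] S. E. Wright, "Primal-dual aggregation and disaggregation for stochastic linear programs," *Mathematics of Operations Research*, vol. 19, no. 4, pp. 893–908, 1994.

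[8] D. Kuhn, "Aggregation and discretization in multistage stochastic programming," *Mathematical Programming*, vol. 113, no. 1, pp. 61–94, 2008.

[9] C. Wang, A. S. Estes, and J.-P. P. Richard, "Balancing adaptability and predictability: K-revision multistage stochastic programming," arXiv:2601.12166, 2026.

[10] N. V. Krylov, "Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies," *Electronic Journal of Probability*, vol. 4, no. 2, pp. 1–19, 1999.

[11] E. R. Jakobsen, A. Picarelli, and C. Reisinger, "Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems," arXiv:1901.01193, 2019.

[12] C. Reisinger, W. Stockinger, and Y. Zhang, "Optimal regularity of open-loop mean field controls and their piecewise constant approximation," arXiv:2009.08175, 2020.

[13] R. Cranley and T. N. L. Patterson, "Randomization of number theoretic methods for multiple integration," *SIAM Journal on Numerical Analysis*, vol. 13, no. 6, pp. 904–914, 1976.

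[14] J. R. Rice, "On the degree of convergence of nonlinear spline approximation," in *Approximations with Special Emphasis on Spline Functions*, I. J. Schoenberg, Ed., pp. 349–365, Academic Press, New York, NY, USA, 1969.
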